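# Minimax Theory for the Seed-to-Sample Map of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic diffusion sampler assigns an output to every Gaussian seed. We ask how many training points are needed to learn this assignment, and not merely the law of the output. We show that if the data lie on a set of covering dimension $k>4$, then the probability flow of $n$ training points reproduces the population output to accuracy $O(n^{-1/k})$, with any prescribed probability less than one. This rate is minimax optimal. It requires no density, smoothness, log-concavity or Lipschitz score. The proof rests on a sum rule: along most trajectories, the stretching rates of the flow and their squares have nearly the same time-averaged sum. The sum rule also gives stability in probability under arbitrary Wasserstein perturbations of the data, with every Hölder exponent below $1/\sqrt k$.

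## 1 Introduction

The probability flow ODE (Song et al., 2021b) and its discretization DDIM (Song et al., 2021a) turn a seed $\zeta\sim\mathcal N(0,I_d)$ into a sample from a data distribution $\mu$. The resulting map
$$\zeta\longmapsto T_\mu(\zeta)$$
is the heat flow transport of Kim and Milman (2012). Inversion, latent editing and distillation all use this map, and not only its output law. Experiments suggest that it is learnable. Models trained separately, even on disjoint data, often send the same seed to nearly the same image (Kadkhodaie et al., 2024; Zhang et al., 2024).

Most statistical theory concerns the output law (e.g., Oko et al., 2023). Such results do not control the map, since two maps with the same output law can disagree on every seed. The published guarantees for the map that we know of assume a regular target (Chewi et al., 2025, 2026; Mena et al., 2025). This leaves a basic question.

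> Without regularity assumptions, is learning the seed-to-sample map statistically harder than learning the distribution?

The difficulty is that the flow amplifies early errors. Suppose that it runs down to noise level $\sigma$, with data on a bounded $k$-dimensional set. The uniform Lipschitz constant bounds the amplification by $\exp(O(\sigma^{-2}))$, which leads to a logarithmic rate. The change of volume bounds it by about $\sigma^{-k}$, which leads to the exponent $1/(2k)$. The distribution itself can be learned in Wasserstein distance with exponent $1/k$ (Dudley, 1969; Weed and Bach, 2019).

### 1.1 Our contributions

We show that the amplification is at most $\sigma^{-\sqrt k-o(1)}$ for most seeds. For $k>4$ this is small enough to answer the question. If $\mu_n$ is the empirical distribution, then
$$|T_{\mu_n}(\zeta)-T_\mu(\zeta)|=O_{\mathbb P}(n^{-1/k})$$
uniformly over targets, and no estimator achieves a better rate.

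- **Comparison with stability theory.** Chewi et al. (2025) prove stability of $T_\mu$ in relative Fisher information. Chewi et al. (2026) prove near-Lipschitz stability in $W_2$ when one target is sufficiently regular. Our results include singular and disconnected targets, for which $T_\mu$ can be discontinuous. Their bounds are in mean square, whereas ours are in probability.

- **Comparison with transport map estimation.** Optimal rates for Brenier maps are known under smoothness (Hütter and Rigollet, 2021) and for finitely supported targets (Pooladian et al., 2023). Mena et al. (2025) study rectified flow maps under regularity conditions. Here a covering bound suffices, and the estimator has no tuning parameter.

- **Comparison with discretization theory.** Jiao and Li (2024) propagate errors using a Lipschitz bound anchored at a typical point. They also use the expected squared posterior covariance in place of a worst-case constant. We use both techniques. Their sampler injects fresh noise after each short stretch of the ODE, while we must follow one seed through all noise levels. Our main new tool is a trajectory-wise form of the covariance identity that such analyses use in expectation.

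**Organization.** Section 2 defines the flow and the estimator. Section 3 states the results, and Section 4 proves the main theorem from four lemmas. Section 5 discusses limitations. The appendices contain all remaining proofs.

## 2 Preliminary

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\phi$ for the standard Gaussian density, and $u_+=\max\{u,0\}$. All data distributions are supported in the closed unit ball of $\mathbb R^d$.

### 2.1 The probability flow

**Noisy marginals.** Let $X\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ be independent. Time $u\in\mathbb R$ corresponds to noise level $e^{-u}$. The density of $e^uX+Z$ is
$$q_u(z)=\int\phi(z-e^ux)\,\mu(dx)\le1 .$$
Let $\langle\cdot\rangle$ denote conditional expectation given $e^uX+Z=z$, and put
$$y=e^uX,\qquad m=\langle y\rangle,\qquad w=y-m,\qquad \Sigma=\langle ww^\top\rangle,\qquad \varepsilon=\langle Z\rangle=z-m .$$
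Differentiation gives
$$\nabla\log q=-\varepsilon,\qquad \nabla m=\Sigma,\qquad \partial_uq+\operatorname{div}(qm)=0. \tag{1}$$

**The flow.** In these coordinates the probability flow ODE is
$$\dot z_u=m_u(z_u),\qquad z_{-\infty}=\zeta\sim\mathcal N(0,I_d).$$
The usual variance-preserving trajectory is $z_u/\sqrt{1+e^{2u}}$. Since $|m_u|\le e^u$ and $\|\Sigma_u\|\le e^{2u}$, the ODE defines a flow of diffeomorphisms.

When the argument is omitted, $\Sigma_u$, $\varepsilon_u$ and similar quantities are evaluated at $z_u$. By (1), $z_u$ has density $q_u$, and
$$\int_u^U\operatorname{tr}\Sigma_v\,dv=\log\frac{q_u(z_u)}{q_U(z_U)}. \tag{2}$$

We have $\frac{d}{du}(e^{-u}z_u)=-e^{-u}\varepsilon_u$ and $\mathbb E|\varepsilon_u|^2\le d$. Hence $T_\mu(\zeta)=\lim_{u\to\infty}e^{-u}z_u$ exists almost surely, has law $\mu$, and satisfies
$$\mathbb E|T_\mu(\zeta)-e^{-U}z_U|\le\sqrt d\,e^{-U}. \tag{3}$$

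On bounded time intervals, $q_u$ has Gaussian tails. The flow maps and posterior moments, with their derivatives, grow at most polynomially in $z$. This justifies the differentiations under the integral and the integrations by parts below.

### 2.2 The estimator

Let $X_1,\dots,X_n$ be independent draws from $\mu$, independent of $\zeta$, and let $\mu_n=\frac1n\sum_i\delta_{X_i}$. The estimator is $T_{\mu_n}$. It is the sampler obtained by minimizing the empirical denoising loss exactly.

**Our goal.** We bound $|T_{\mu_n}(\zeta)-T_\mu(\zeta)|$ with high probability over the sample and the seed.

## 3 Main results

### 3.1 Assumption

**Assumption 1.** For some $k>4$ and $A\ge1$, and for every $r\in(0,1]$, the support of $\mu$ can be covered by at most $(A/r)^k$ balls of radius $r$.

For $d\ge5$, every distribution on the unit ball satisfies this with $k=d$ and $A=3$. The assumption also covers compact manifolds, finite unions of them, and fractals. It places no restriction on how mass is distributed within the support.

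### 3.2 Convergence rate

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C=C(d,k,A,\delta)$ such that, for every $\mu$ satisfying Assumption 1 and every $n\ge1$,*
$$\mathbb P\big(|T_{\mu_n}(\zeta)-T_\mu(\zeta)|>Cn^{-1/k}\big)\le\delta .$$

**Proposition 1.** *Let $k$ be an integer with $5\le k\le d$. For every $n$ and every estimator $\widehat T$, possibly randomized, some $\mu$ satisfying Assumption 1 with $A=3$ has*
$$\mathbb P\big(|\widehat T(\zeta)-T_\mu(\zeta)|\ge\tfrac14n^{-1/k}\big)\ge\tfrac12 .$$

**Optimality.** The two bounds match in $n$, with no logarithmic gap.

**Reproducibility.** Flows built from two independent training sets send a common seed to outputs within $2Cn^{-1/k}$ of each other, with probability at least $1-2\delta$.

**Early stopping.** The estimator $T_{\mu_n}$ returns training points. By (3), the same rate holds if its flow is stopped at any noise level $O(n^{-1/k})$.

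### 3.3 Extensions

The first extension allows an arbitrary perturbation of the target.

**Theorem 2.** *Let $0<\alpha<1/\sqrt k$ and $\delta\in(0,1)$. There is a constant $C=C(d,k,A,\alpha,\delta)$ such that, for every $\mu$ satisfying Assumption 1 and every $\nu$ on the unit ball,*
$$\mathbb P\big(|T_\nu(\zeta)-T_\mu(\zeta)|>C\,W_2(\mu,\nu)^\alpha\big)\le\delta .$$

The second extension removes the ambient dimension. It loses a fraction of the exponent, and this fraction vanishes as $k$ grows.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\mu$ satisfy Assumption 1, let $\delta\in(0,1)$, and suppose that $\gamma:=C\sqrt{\log k/(k\delta)}<1$. Then, with probability at least $1-\delta$,*
$$|T_{\mu_n}(\zeta)-T_\mu(\zeta)|\le CA\sqrt{\frac{k+\log n}{k\delta}}\;n^{-(1-\gamma)/k}.$$

Theorems 2 and 3 are proved in Appendix B, and Proposition 1 in Appendix C.

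## 4 Analysis

This section proves Theorem 1. The four lemmas are proved in Appendix A.

### 4.1 Step 1: propagate the error along one trajectory

Let $\nu$ be a second target. Mark its density, drift and trajectory with hats, and start both flows from the same seed. Define
$$b_u=|\hat m_u(\hat z_u)-m_u(\hat z_u)|,\qquad \ell_u=\int_{-\infty}^u|\hat m_v(\hat z_v)-m_v(z_v)|\,dv .$$
Thus $b_u$ is the drift error, and $\ell_u\ge|\hat z_u-z_u|$.

Let $\Lambda=11\langle e^{2|w|}\rangle$. Let $\chi_u=1$ if $u\le0$ or $\ell_u\le1$, and let $\chi_u=0$ otherwise.

**Lemma 1.** *We have $\sup_u\mathbb E\Lambda_u\le C_d$, where $C_d$ depends only on $d$. Moreover, fix $U\ge0$, $\eta\ge0$ and $B\ge1$, and put*
$$\mathcal R=\int_{-\infty}^U\chi_u\,b_u\exp\Big(\int_{u_+}^U(\|\Sigma_v\|+\eta)\,dv\Big)du .$$
*If $\int_0^U\Lambda_ue^{-\eta(U-u)}du\le B$ and $\mathcal R\le1/(5B)$, then $\ell_U\le1$.*

Only the covariance along the trajectory of $\mu$ enters the exponential.

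### 4.2 Step 2: establish the sum rule

The eigenvalues of $\Sigma_u$ are the instantaneous stretching rates of the flow. Equation (2) controls their sum. To control the largest one, we compare that sum with the sum of squares. Define
$$f=Z\cdot w,\qquad a=\langle fw\rangle,\qquad \mathcal E=\operatorname{tr}\Sigma+\tfrac12|\varepsilon|^2,\qquad G=\frac{\operatorname{div}(qa)}{q}.$$

**Lemma 2.** *We have $\operatorname{div}(q\Sigma)=-qa$. Along every trajectory, $\dot m=m+a$, $\dot\varepsilon=-a$, and*
$$\operatorname{tr}\Sigma^2-\operatorname{tr}\Sigma=G-\dot{\mathcal E}. \tag{4}$$

Up to an affine change, $\mathcal E$ is the quantity $2\Delta F-|\nabla F|^2$, with $F=-\log q$, that appears in the entropy formulas of Perelman (2002) and Ni (2004). The first identity in the lemma is the momentum balance of kinetic theory.

Since $\mathbb EG_u=0$ and $\mathbb E|\varepsilon_u|^2=d-\mathbb E\operatorname{tr}\Sigma_u$, taking expectations in (4) gives
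$$\frac{d}{du}\mathbb E\operatorname{tr}\Sigma_u=2\,\mathbb E\operatorname{tr}\Sigma_u-2\,\mathbb E\operatorname{tr}\Sigma_u^2 . \tag{5}$$
This is the known covariance identity of stochastic localization (Eldan, 2013; Benton et al., 2024). Used with Markov's inequality, it puts a $\delta$-dependent loss in the exponent. The next lemma avoids that loss.

**Lemma 3 (sum rule).** *For all $\eta,\delta>0$ there is a constant $B=B(d,\eta,\delta)$ with the following property. For every $\mu$ and every $U$, with probability at least $1-\delta$, all $u\le U$ satisfy*
$$\Big|\int_u^U(\operatorname{tr}\Sigma_v^2-\operatorname{tr}\Sigma_v)\,dv\Big|+|\varepsilon_u|\le\eta(U-u)+B. \tag{6}$$

### 4.3 Step 3: control the statistical error

**Lemma 4.** *Let $\mu$ satisfy Assumption 1 and let $\nu=\mu_n$. There is a constant $C=C(d,k,A)$ such that, for all $u\ge0$,*
$$\int\sqrt{q_u}\le Ce^{ku/2},\qquad \mathbb E\big[q_u(\hat z_u)^{1/4}\,b_u\big]\le Cn^{-1/2}e^{ku/4}.$$
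*In addition, $\mathbb E\int_{-\infty}^0b_u\,du\le12\,n^{-1/2}$.*

The weight $q_u^{1/4}$ matters. The drift error is largest where the density is small, but by (2) such trajectories have less volume expansion left.

### 4.4 Step 4: combine the estimates

Fix $\eta>0$ and $U\ge0$. Below, constants may depend on $d,k,A,\eta,\delta$, but not on $U$, $n$ or $\mu$.

Let $\Omega$ be the event that (6) holds for all $u\le U$ and that
$$\int_0^U\Lambda_ue^{-\eta(U-u)}du\le B,\qquad q_U(z_U)\ge e^{-kU}/B .$$
For a large enough constant $B\ge1$ we have $\mathbb P(\Omega)\ge1-\delta/3$. The first condition is covered by Lemma 3, and the second by Lemma 1 and Markov's inequality. For the third, use Lemma 4 and the bound $\mathbb P(q_U(z_U)<s)\le\sqrt s\int\sqrt{q_U}$.

For $0<\beta\le1/4$ we have $\|\Sigma\|\le\frac1{4\beta}+\beta\operatorname{tr}\Sigma^2$. Together with (6) and (2), this shows that on $\Omega$, for $0\le u\le U$,
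$$\exp\Big(\int_u^U(\|\Sigma_v\|+\eta)\,dv\Big)\le C\exp\Big[\Big(\frac1{4\beta}+\frac{5\eta}4\Big)(U-u)+\beta kU\Big]\,q_u(z_u)^\beta . \tag{7}$$

By Jensen's inequality,
$$\frac{q(z+h)}{q(z)}=\big\langle e^{-h\cdot Z-|h|^2/2}\big\rangle\ge e^{-h\cdot\varepsilon-|h|^2/2}.$$
Hence on $\Omega$, whenever $0<u\le U$ and $\chi_u=1$,
$$q_u(z_u)\le Ce^{\eta(U-u)}q_u(\hat z_u). \tag{8}$$

Take $\beta=1/4$ and $\eta=(k-4)/16$, so that $1+2\eta<k/4$. For $u\le0$, use (7) at time zero and $q_0\le1$. For $u>0$, use (7) and (8). Lemma 4 then gives
$$\mathbb E[\mathcal R\mathbf 1_\Omega]\le\frac{Ce^{kU/4}}{\sqrt n}\Big(e^{(1+2\eta)U}+\int_0^Ue^{(1+2\eta)(U-u)+ku/4}\,du\Big)\le\frac{Ce^{kU/2}}{\sqrt n}.$$

Choose $e^U=cn^{1/k}$ for a small constant $c>0$. If this makes $U<0$, the theorem is trivial, since both maps take values in the unit ball. Otherwise, Markov's inequality and Lemma 1 give $|\hat z_U-z_U|\le1$ with probability at least $1-2\delta/3$.

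Finally, apply (3) and Markov's inequality to $\mu$ and to $\mu_n$. With probability at least $1-\delta$,
$$|T_{\mu_n}(\zeta)-T_\mu(\zeta)|\le e^{-U}\big(1+6\sqrt d/\delta\big). \tag{9}$$
This proves Theorem 1. ∎

## 5 Discussion

For $k>4$, the seed-to-sample map can be learned at the same rate as the distribution, under a covering bound alone. Four limitations remain.

- The guarantees hold in probability. We do not prove the same rate in mean square, and the constant in Theorem 1 can be very large in $d$ and $1/\delta$.
- For supports of dimension below four, Theorem 1 gives every exponent below $1/4$. We do not determine the optimal exponent there.
- We do not show that the exponent $1/\sqrt k$ in Theorem 2 is sharp.
- The results concern exact flows and identify a statistical limit. They do not describe the inductive bias of trained networks.

## Appendix A. Proofs of the key lemmas

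### A.1 Proof of Lemma 1

Let $(y,Z)$ and $(y',Z')$ be independent draws from the posterior given $z\sim q_u$. Both $Z$ and $Z'$ are marginally standard Gaussian, and $|y-y'|\le|Z|+|Z'|$. By Jensen and Cauchy–Schwarz,
$$\mathbb E\Lambda_u\le11\,\mathbb Ee^{2|y-y'|}\le11\,\mathbb Ee^{4|Z|}. \tag{10}$$

Let $|h|\le1$. The posterior at $z+h$ has density $e^{h\cdot w}/\langle e^{h\cdot w}\rangle\le e^{|w|}$ with respect to the posterior at $z$. Its third absolute central moment is therefore at most $8\langle|w|^3e^{|w|}\rangle\le\Lambda(z)$. The second derivative of $m$ is the third central moment tensor, so
$$|m(z+h)-m(z)|\le\big(\|\Sigma(z)\|+\Lambda(z)|h|\big)|h| .$$

It follows that $\dot\ell\le b+(\|\Sigma\|+\Lambda\ell)\ell$ as long as $\ell\le1$. For $u\le0$ we use instead the global bound $\dot\ell\le b+e^{2u}\ell$.

Suppose that $\ell_u\le e^{-\eta(U-u)}/B$ for all $u\in[0,v)$, where $0\le v\le U$. Then $\int_0^v\Lambda\ell\le1$, and Grönwall's inequality gives
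$$\ell_v\le e^{3/2}\int_{-\infty}^v\chi_ub_u\exp\Big(\int_{u_+}^v\|\Sigma\|\Big)du\le e^{3/2}e^{-\eta(U-v)}\mathcal R<\frac{e^{-\eta(U-v)}}{B}.$$
By continuity, the bound holds on all of $[0,U]$. ∎

### A.2 Proof of Lemma 2

Regard $y=e^ux$, $Z=z-y$ and $w=y-m$ as functions of $(u,z,x)$. A dot denotes $\partial_u+m\cdot\nabla_z$ at fixed $x$.

The posterior is proportional to $e^{-|Z|^2/2}\mu(dx)$. Since $\dot Z=-w$, the der of the log-weight $-|Z|^2/2$ along the flow is $f=\varepsilon\cdot w-|w|^2$. Thus, for any smooth $g$,
$$\frac{d}{du}\langle g\rangle=\langle\dot g\rangle+\operatorname{Cov}(g,f),\qquad \nabla\langle g\rangle=\langle\nabla g\rangle+\langle gw\rangle, \tag{11}$$
where variances and covariances are taken under the posterior.

Taking $g=y$ gives $\dot m=m+a$. Hence $\dot\varepsilon=-a$ and $\dot w=w-a$. It follows that
$$\frac{d}{du}\operatorname{tr}\Sigma=2\operatorname{tr}\Sigma+\operatorname{Cov}(|w|^2,f),\qquad \frac{d}{du}\frac{|\varepsilon|^2}{2}=-\operatorname{Cov}(\varepsilon\cdot w,f).$$
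Adding these equations yields
$$\dot{\mathcal E}=2\operatorname{tr}\Sigma-\operatorname{Var}f. \tag{12}$$

Next, (11) gives $\partial_l\Sigma_{ij}=\langle w_iw_jw_l\rangle$. Therefore
$$\operatorname{div}(q\Sigma)=q\big(\langle|w|^2w\rangle-\Sigma\varepsilon\big)=-qa .$$

Finally, $\nabla f=w-\Sigma Z$, $\operatorname{div}w=-\operatorname{tr}\Sigma$, and $\langle Zw^\top\rangle=-\Sigma$. By (11),
$$\operatorname{div}a=\langle w\cdot\nabla f\rangle-\langle f\rangle\operatorname{tr}\Sigma+\langle f|w|^2\rangle=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^2+\operatorname{Cov}(|w|^2,f).$$
Subtracting $\varepsilon\cdot a=\operatorname{Cov}(\varepsilon\cdot w,f)$ gives
$$G=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^2-\operatorname{Var}f. \tag{13}$$
Equation (4) is (13) minus (12). ∎

### A.3 Proof of Lemma 3

**Moment bounds.** By (11) and (13), each of $\Sigma$, $\varepsilon$, $a$, $\mathcal E$, $\operatorname{Var}f$, $G$ and $\nabla G$ is a fixed polynomial in the posterior moments of $Z$. Unconditionally, $Z$ is standard Gaussian. By Jensen's and Hölder's inequalities, each moment of these quantities is bounded in terms of $d$ and its order, uniformly in $\mu$ and $u$.

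**Transported gradients.** Fix a time $s$ and a smooth function $h$. For $v\ge s$, define $h_v$ by $h_v(z_v)=h(z_s)$, and let $\xi_v=\nabla h_v(z_v)$. Differentiating $\partial_vh_v+m\cdot\nabla h_v=0$ in space gives $\dot\xi_v=-\Sigma_v\xi_v$. Hence, for every $t\ge s$,
$$|\xi_t|^2+2\int_s^t\xi_v^\top\Sigma_v\xi_v\,dv=|\nabla h(z_s)|^2 . \tag{14}$$

**Decorrelation.** We integrate by parts, as is customary for expanding dynamical systems. The flow here need not expand in every direction. However, $a$ is small in the directions where the expansion is weak, because Cauchy–Schwarz under the posterior gives
$$|\xi\cdot a|=|\operatorname{Cov}(\xi\cdot w,f)|\le\sqrt{(\xi^\top\Sigma\xi)\operatorname{Var}f}. \tag{15}$$

Take $h=G_s$. For $v\ge s$,
$$\mathbb E[G_sG_v]=\int h_v\operatorname{div}(q_va_v)=-\mathbb E[\xi_v\cdot a_v].$$
By (15), Cauchy–Schwarz and (14),
$$\Big|\int_s^U\mathbb E[G_sG_v]\,dv\Big|\le\Big(\tfrac12\mathbb E|\nabla G_s|^2\Big)^{1/2}\Big(\int_s^U\mathbb E\operatorname{Var}f_v\,dv\Big)^{1/2}\le C_d\sqrt{U-s}.$$
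Integrating over $s$ gives
$$\mathbb E\Big(\int_{U-L}^UG_v\,dv\Big)^2\le C_dL^{3/2}\qquad\text{for all }L\ge0 .$$

**Uniformity in time.** Define
$$M_L=\Big(\int_{U-L}^U(\operatorname{tr}\Sigma_v^2-\operatorname{tr}\Sigma_v)\,dv,\ \varepsilon_{U-L}\Big).$$
By (4), the last estimate and the moment bounds,
$$\mathbb E|M_L|^2\le C_d(1+L)^{3/2},\qquad \mathbb E|\partial_LM_L|^2\le C_d .$$
For an integer $j\ge0$,
$$\sup_{j^4\le L\le(j+1)^4}|M_L|\le|M_{j^4}|+\int_{j^4}^{(j+1)^4}|\partial_LM_L|\,dL,$$
and the right side has second moment at most $C_d(j+1)^6$. Chebyshev's inequality now gives
$$\mathbb P\big(\exists L\ge0:\ 2|M_L|>\eta L+B\big)\le\sum_{j\ge0}\frac{C_d(j+1)^6}{(\eta j^4+B)^2}.$$
The sum tends to zero as $B\to\infty$, by dominated convergence. ∎

### A.4 Two information bounds

The next lemma combines the mismatched estimation identity of Verdú (2010) with the $\chi^2$ method of Goldfeld et al. (2020). We include the proofs. Write $\phi_y=\phi(\cdot-y)$. Let $\imath_u=\log(\phi_y(z)/q_u(z))$ be the information density, where $z=y+Z$.

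**Lemma 5.**

*(i) For every fixed $\nu$,*
$$\mathbb E\int_{-\infty}^ub_v^2\,dv=\mathsf{KL}(\hat q_u\|q_u)\le\tfrac12e^{2u}W_2(\mu,\nu)^2 .$$

*(ii) If $N$ balls of radius $r$ cover the support of $\mu$, then $\mathbb Ee^{\imath_u}\le N\exp(4e^{2u}r^2)$. For $\nu=\mu_n$,*
$$\mathbb E\int_{-\infty}^ub_v^2\,dv\le\frac{\mathbb Ee^{\imath_u}-1}{n}.$$

*Proof.* The inequality in (i) follows from joint convexity of the KL divergence under an optimal coupling. It also shows that the divergence vanishes as $u\to-\infty$. By (1),
$$\frac{d}{du}\mathsf{KL}(\hat q_u\|q_u)=\int\hat q\,(\hat m-m)\cdot\nabla\log\frac{\hat q}{q}=\int\hat q\,|\hat m-m|^2 .$$
This proves (i).

For (ii), partition the support into at most $N$ cells of diameter at most $2r$. Let $p_j$ and $\mu_j$ be the masses and conditional laws of the cells of positive mass. Write $y=e^ux$ and $y'=e^ux'$. Then $q_u\ge p_j\int\phi_{y'}\,\mu_j(dx')$. By Jensen's inequality and the identity $\int\phi_y^2/\phi_{y'}=e^{|y-y'|^2}$,
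$$\mathbb Ee^{\imath_u}=\sum_jp_j\iint\frac{\phi_y^2}{q_u}\,dz\,\mu_j(dx)\le\sum_j\iint e^{|y-y'|^2}\mu_j(dx)\mu_j(dx')\le Ne^{4e^{2u}r^2}.$$
The last claim follows from (i), the bound $\mathsf{KL}\le\chi^2$, and the variance computation $\mathbb E\chi^2(\hat q_u\|q_u)=(\mathbb Ee^{\imath_u}-1)/n$. ∎

### A.5 Proof of Lemma 4

For $u\ge0$, cover the support by $N\le A^ke^{ku}$ balls of radius $e^{-u}$, with centers $c_j$. Let $p_j$ be the masses of an associated partition. Put $\bar\phi(z)=\sup_{|h|\le1}\phi(z-h)$. Then $q_u(z)\le\sum_jp_j\bar\phi(z-e^uc_j)$, so
$$\int\sqrt{q_u}\le\sum_j\sqrt{p_j}\int\sqrt{\bar\phi}\le C_d\sqrt N .$$

Next, for fixed $z$,
$$\hat q_u(z)\big(\hat m_u(z)-m_u(z)\big)=\frac1n\sum_{i=1}^n\phi(z-e^uX_i)\big(e^uX_i-m_u(z)\big).$$
The summands are independent and centered. Since $\phi\le1$, each has second moment at most $q_u(z)\operatorname{tr}\Sigma_u(z)$. Conditional on the sample, $\hat z_u$ has density $\hat q_u$. Therefore
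$$\mathbb E\big[q_u(\hat z_u)^{1/4}b_u\big]\le\frac1{\sqrt n}\int q_u^{1/4}\sqrt{q_u\operatorname{tr}\Sigma_u}\le\sqrt{\frac dn}\Big(\int\sqrt{q_u}\Big)^{1/2},$$
where the last step uses Cauchy–Schwarz and $\mathbb E\operatorname{tr}\Sigma_u\le d$. This proves the second claim.

Finally, apply Lemma 5(ii) with $N=r=1$. For each integer $j\le0$,
$$\mathbb E\int_{j-1}^jb_u\,du\le\sqrt{\frac{e^{4e^{2j}}-1}{n}}\le e^j\sqrt{\frac{54}{n}}.$$
Summing over $j$ proves the third claim. ∎

## Appendix B. Proofs of the extensions

### B.1 Proof of Theorem 2

Put $W=W_2(\mu,\nu)$, and assume that $W>0$. Define $\eta>0$ by $\sqrt k+3\eta=1/\alpha$.

Use (7) with $\beta=1/(2\sqrt k)$ and $q_u\le1$. Since $\sqrt k/2\ge1$, on $\Omega$ we have, for all $u\le U$,
$$\exp\Big(\int_{u_+}^U(\|\Sigma_v\|+\eta)\,dv\Big)\le Ce^{(\sqrt k+2\eta)U}e^{-u_+}.$$
By Lemma 5(i), $\mathbb E\int_{j-1}^jb_u\,du\le e^jW$ for every integer $j$. Hence
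$$\mathbb E[\mathcal R\mathbf 1_\Omega]\le C(1+U)\,We^{(\sqrt k+2\eta)U}\le CWe^{U/\alpha}.$$

Choose $e^U=cW^{-\alpha}$ with $c$ small. The case $U<0$ is trivial. Otherwise, Lemma 1 and (3) give (9) with $\nu$ in place of $\mu_n$. ∎

### B.2 Proof of Theorem 3

All constants in this proof are universal. Define $I$ and $U$ by
$$I=(1-\gamma)\log n,\qquad e^{-U}=e^4Ak^{-1/2}e^{-I/k}.$$
If $I/k<5+\log A$, then the claimed bound exceeds $2$ when $C$ is large, and there is nothing to prove. Otherwise,
$$1+\tfrac12\log k\le U\le(I/k)\log k .$$

For $u\ge U-1$, apply Lemma 5(ii) with $r=\sqrt k\,e^{-u}\le1$. For earlier times, use the cover chosen at time $U$. This gives
$$\mathbb Ee^{\imath_u}\le e^{I+k(u-U)}\quad(u\ge U-1),\qquad \mathbb Ee^{\imath_u}\le e^I\quad(u\le U). \tag{16}$$

**1. Posterior size.** Covering-number bounds on the posterior spread also appear in Li and Yan (2024). We derive the form needed here.

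Let $y,y'$ be independent posterior draws given $z\sim q_u$, with information densities $\imath,\imath'$. Their joint law with $z$ is $\phi_y\phi_{y'}q_u^{-1}\,dz\,\mu(dx)\mu(dx')$. Since $\int\sqrt{\phi_y\phi_{y'}}=e^{-|y-y'|^2/8}$,
$$\mathbb E\exp\big(|y-y'|^2/8-(\imath+\imath')/2\big)=1 .$$
Two applications of Cauchy–Schwarz give
$$\mathbb Ee^{|y-y'|^2/16}\le(\mathbb Ee^{\imath_u})^{1/2}.$$
Now use Jensen's inequality, (10), and $2s\le s^2/(16\sqrt I)+16\sqrt I$. We obtain
$$\mathbb E\operatorname{tr}\Sigma_u\le4\log\mathbb Ee^{\imath_u}\quad\text{for all }u,\qquad \mathbb E\Lambda_u\le11e^{17\sqrt I}\quad\text{for }u\le U. \tag{17}$$

**2. Tracking until time $U$.** By (5) and (2),
$$\mathbb E\int_{-\infty}^U\operatorname{tr}\Sigma_u^2\,du\le\mathbb E\int_{-\infty}^U\operatorname{tr}\Sigma_u\,du=\mathbb E\imath_U\le I .$$
Combine this with (16), (17), Lemmas 4 and 5, and Markov's inequality. With probability at least $1-\delta/2$,
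$$\int_0^U\|\Sigma_u\|\,du\le\sqrt{\frac{6UI}{\delta}},\qquad \int_0^U\Lambda_u\,du\le B:=\frac{66Ue^{17\sqrt I}}{\delta},\qquad \int_{-\infty}^Ub_u\,du\le\frac{6\big(12+\sqrt{Ue^I}\big)}{\delta\sqrt n}.$$

Each of $1$, $\log U$, $\sqrt I$ and $\log(1/\delta)$ is at most
$$\sqrt{UI/\delta}\le I\sqrt{\log k/(k\delta)}.$$
Take $\eta=0$ in Lemma 1. If the constant defining $\gamma$ is large enough, then on the above event
$$5B\mathcal R\le n^{-1/2}e^{(1+\gamma)I/2}\le1 .$$
Thus $\ell_U\le1$.

**3. Motion after time $U$.** We replace (3) by a bound that does not involve $d$. Put
$$x_u=e^{-u}m_u(z_u),\qquad \psi(u)=e^{-2u}\,\mathbb E\operatorname{tr}\Sigma_u,\qquad g(u)=e^{-u}\sqrt{\mathbb E\operatorname{tr}\Sigma_u^2}.$$
Then $\mathbb E|x_u|^2=\mathbb E|X|^2-\psi(u)$, and (5) says that $\psi'=-2g^2$. Also, $x_u=e^{-u}(z_u-\varepsilon_u)$ is bounded and tends to $T_\mu(\zeta)$ in probability, hence in $L^2$.

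Fix $u$. For $v\ge u$, let $\Xi_v$ be the Jacobian of $x_u$, regarded as a function of $z_v$. Applying (14) to each coordinate gives $\|\Xi_v\|_F\le e^{-u}\|\Sigma_u\|_F$. Lemma 2 and integration by parts give
$$\Big|\frac{d}{dv}\mathbb E[x_v\cdot x_u]\Big|=e^{-v}\big|\mathbb E[a_v\cdot x_u]\big|=e^{-v}\big|\mathbb E\operatorname{tr}(\Sigma_v\Xi_v)\big|\le g(v)g(u).$$
Since $|x_v-x_u|^2=|x_v|^2-|x_u|^2-2(x_v-x_u)\cdot x_u$, letting $v\to\infty$ yields
$$\mathbb E|T_\mu(\zeta)-x_u|^2\le\psi(u)+2g(u)\int_u^\infty g .$$

By Cauchy–Schwarz on unit intervals, (16), (17), and $I\ge5k$,
$$\int_{U-1}^\infty g\le\sum_{j\ge-1}\sqrt{\psi(U+j)/2}\le\sum_{j\ge-1}e^{-U-j}\sqrt{2(I+kj)}\le Ce^{-U}\sqrt I .$$
Consequently,
$$\mathbb E\int_{U-1}^U|T_\mu(\zeta)-x_u|^2\,du\le Ce^{-2U}I. \tag{18}$$
The same bound holds for $\mu_n$ and $\hat x_u=e^{-u}\hat m_u(\hat z_u)$, because $\mu_n$ also satisfies Assumption 1.

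**4. Conclusion.** When $\ell_U\le1$, we have $\int_{U-1}^U|x_u-\hat x_u|\,du\le e^{1-U}$. Average the triangle inequality over $u\in[U-1,U]$, and apply Markov's inequality to (18) for both targets. With probability at least $1-\delta$,
$$|T_{\mu_n}(\zeta)-T_\mu(\zeta)|\le Ce^{-U}\sqrt{I/\delta}.$$
Substituting the values of $U$ and $I$ completes the proof. ∎

## Appendix C. Proof of Proposition 1

This is the standard unseen-support argument. Let $\rho=(16n)^{-1/k}$. By volume comparison, a $k$-dimensional unit ball contains a set $P$ of $16n$ points at mutual distance at least $\rho$. Every distribution on $P$ satisfies Assumption 1 with $A=3$.

Choose $S\subset P$ uniformly among subsets of size $4n$, and let $\mu$ be uniform on $S$. Let $O$ be the set of observed points. Let $p$ be a point of $P$ nearest to $\widehat T(\zeta)$.

If the error is less than $\rho/2$, then $p=T_\mu(\zeta)$. In that case, either $T_\mu(\zeta)\in O$ or $p\in S\setminus O$.

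The first event has probability at most $1/4$, because $\mu(O)\le1/4$. For the second, condition on the sample, the seed and the estimator's randomness. Each unobserved point then belongs to $S$ with probability
$$\frac{4n-|O|}{16n-|O|}\le\frac14 .$$

Thus the error is at least $\rho/2\ge\frac14n^{-1/k}$ with probability at least $1/2$, on average over $S$. The same holds for some fixed $S$. ∎
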